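\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\trans}{^{\intercal}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Isc}{\mathcal{I}}
\newcommand{\mk}{^{[\text{-}k]}}

\begin{document}

\title{A Note on a Short Proof of Double Robustness\\ in the Logistic Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
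\noindent
\cite{liu2020} proposed two debiased estimators of the log odds ratio in a logistic partially linear model and outlined why they are asymptotically normal at the parametric rate. The first uses high dimensional sparse nuisance models, one of which may be wrong. The second uses blackbox machine learning. In this note we give a short, self-contained proof for both, under explicit regularity conditions.

For the sparse estimator, an exact two-term identity for the score and one deterministic lemma reduce the problem to a scalar inequality. Feasibility of the two Dantzig programs and their rates of convergence are proved along the way, with unbounded covariates and at the full sparsity level $s=o(n^{1/2}/\log p)$. For the machine learning estimator, the secant slope of the estimating function is positive and does not involve the logistic nuisance function, so consistency and normality follow together from Chebyshev's inequality.
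\end{abstract}

\section{Introduction}

Suppose we observe $n$ independent copies of $(Y,A,\X)\in\{0,1\}\times\mathbb{R}\times\mathbb{R}^p$ obeying
\begin{equation}
\Prob(Y=1\mid A,\X)={\rm expit}\{\beta_0A+r_0(\X)\},
\label{model}
\end{equation}
where ${\rm expit}(t)=1/(1+e^{-t})$ and $r_0$ is unknown. The target is the conditional log odds ratio $\beta_0$. Put $m_0(\X)=\E(A\mid Y=0,\X)$. \cite{tan2019} showed that the score
\[
U(\beta,r)\{A-m(\X)\},\qquad\mbox{where}\quad U(\beta,r)=Ye^{-\beta A}-(1-Y)e^{r(\X)},
\]
has mean zero at $\beta_0$ if either $r=r_0$ or $m=m_0$. \cite{liu2020} carried this score over to complex nuisance models. The main result of that note, stated in its text rather than as a numbered theorem, is that $n^{1/2}(\widehat\beta-\beta_0)$ is asymptotically normal in two settings. In the first, $r$ and $m$ are fitted by calibrated Dantzig programs, at least one model is correct, and both have sparsity $o(n^{1/2}/\log p)$. In the second, they are learned with cross-fitting at the rate $o_p(n^{-1/4})$.

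The argument in \cite{liu2020} is an outline, which leaves the regularity conditions and the Dantzig rates to the literature. \cite{lzz2021} formalized it under high-level assumptions on concentration and on the nuisance estimators. In parallel, \cite{ghosh2020} gave a full analysis, nuisance rates included, of a different estimator based on a two-step lasso algorithm. Related calibration methods appear in \cite{smucler2019} and \cite{tan2020}. The usual route is to find rates for all the estimators first and then expand the score around their limits. For Liu's estimator the first stage is awkward. The programs contain estimated weights, so the limiting coefficients need not be feasible, and the second program is nonconvex and couples $\beta$ with a $p$-dimensional parameter.

For the sparse setting, we avoid any joint analysis. We freeze $\beta$ and apply a single deterministic lemma to both programs. Jensen's inequality gives the curvature it needs on all of $\mathbb{R}^p$, without a Hessian or a peeling argument. The error in the score then splits exactly into two terms, both controlled by the Dantzig constraints and that lemma. The rate and the limit law of $\widehat\beta$ come out of one scalar inequality. For the machine learning setting, we factor $\beta-\beta_0$ out of the estimating equation. This replaces the general theory of nonlinear orthogonal scores, with its entropy conditions, by a variance calculation at the single point $\beta_0$.

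Several ingredients are borrowed. The cone inequality and the Dantzig feasibility of a lasso solution are as in \cite{bickel2009}. The symmetrized Bregman divergence is used for the lasso by \cite{huang2012} and \cite{tan2020}. Controlling an empirical $L_1$ norm by contraction follows \cite{kolt2009}; here it takes the place of the restricted strong convexity of \cite{negahban2012}. Bounding a first order bias by the equations that the fitted nuisance parameters satisfy is an idea found in \cite{dukes2020}, and the cross-fitting step is that of \cite{chern2018}. Beyond elementary probability, we quote only Bernstein's inequality and the symmetrization and contraction inequalities.

\section{Some preliminary identities}\label{sec:prelim}

The law of the data may depend on $n$. Constants $c,C>0$, and those implied by $\lesssim$ and $O(\cdot)$, do not. We write $\Pn$ for the sample mean and $b=\beta-\beta_0$, and we often drop the argument $\X$. Call a function of one observation \emph{moderate} if each of its absolute moments is bounded uniformly in $n$. Sums and products of moderate variables are moderate. Given limiting nuisance functions $\bar r$ and $\bar m$, let
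\[
R=A-\bar m,\qquad h=U(\beta_0,\bar r)R,\qquad \bar S(\beta)=\Pn U(\beta,\bar r)R,\qquad I=\E(YAe^{-\beta_0A}R).
\]

\begin{assumption}\label{as:reg}
Either $\bar r=r_0$ or $\bar m=m_0$. The variable $\exp(|A|+|\bar r|+|\bar m|)$ is moderate, $|\beta_0|\le C$, $|I|\ge c$ and $\sigma^2:=\E h^2\ge c$.
\end{assumption}

In both settings the conclusion will be
\begin{equation}
\widehat\beta-\beta_0=I^{-1}\Pn h+o_p(n^{-1/2}),\qquad\mbox{and hence}\qquad n^{1/2}I(\widehat\beta-\beta_0)/\sigma\rightsquigarrow\mathcal{N}(0,1).
\label{goal}
\end{equation}
With $w_0=(1-Y)e^{r_0}$, model (\ref{model}) says that $\E(Ye^{-\beta_0A}\mid A,\X)=\E(w_0\mid A,\X)$. So for any $r$ and $m$,
\begin{equation}
\E\{U(\beta_0,r)(A-m)\mid\X\}=\E(w_0\mid\X)\,(1-e^{r-r_0})(m_0-m).
\label{dr}
\end{equation}
In particular $\E(h\mid\X)=0$. Thus $\Pn h=O_p(n^{-1/2})$, and the second half of (\ref{goal}) follows from the first by Lyapunov's theorem. The dependence on $\beta$ is described by
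\begin{equation}
U(\beta,r)=U(\beta_0,r)-bT(\beta),\qquad T(\beta)=YA\int_0^1e^{-(\beta_0+tb)A}\,dt,
\label{slope}
\end{equation}
where $T$ does not involve $r$. Let $J(\beta)=\E\{T(\beta)R\}$.

\begin{lemma}\label{lem:slope}
Under Assumption \ref{as:reg}, uniformly over $b$ in any fixed bounded interval,
\[
\bar S(\beta)=\Pn h-b\{J(\beta)+o_p(1)\}\qquad\mbox{and}\qquad |J(\beta)-I|\lesssim|b|.
\]
If $\bar m=m_0$, then also $J(\beta)\gtrsim1$ there.
\end{lemma}

\begin{proof}
On the interval, $T(\beta)R$ and its derivative in $\beta$ are dominated by a moderate variable. Since $J(\beta_0)=I$, this gives the second claim. It also gives $\sup_\beta|\Pn T(\beta)R-J(\beta)|=o_p(1)$, by Chebyshev's inequality on an arbitrarily fine finite grid. With (\ref{slope}), this is the first claim.

If $\bar m=m_0$, then $\E(w_0R\mid\X)=0$. Hence $I=\E(w_0R^2)$ and
\[
bJ(\beta)=\E\{w_0R(1-e^{-bA})\}=\E\{w_0R(e^{-bm_0}-e^{-bA})\}.
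\]
By the mean value theorem, $J(\beta)\ge\E(w_0R^2/V)$ for the moderate variable $V=e^{C(|A|+|m_0|)}$. By Cauchy--Schwarz, $c^2\le I^2\le J(\beta)\,\E(w_0R^2V)\lesssim J(\beta)$.
\end{proof}

\section{Results and proofs}

\subsection{High dimensional sparse nuisance models}\label{sec:hd}

Let $p\ge n$ and $\lambda=(\log p/n)^{1/2}$. The working models are $r=\X\trans\bgamma$ and $m=g(\X\trans\balpha)$, and we write $U(\beta,\bgamma)$ accordingly. Starting from an initial estimator $\widetilde\bgamma$, \cite{liu2020} defines $\widehat\balpha$ by
\begin{equation}
\min_{\balpha}\|\balpha\|_1\quad{\rm s.t.}\quad\big\|\Pn(1-Y)e^{\X\trans\widetilde\bgamma}\{A-g(\X\trans\balpha)\}\X\big\|_\infty\le\lambda_\alpha.
\label{prog:a}
\end{equation}
With $\widehat m=g(\X\trans\widehat\balpha)$ and $\widehat g'=g'(\X\trans\widehat\balpha)$, the pair $(\widehat\beta,\widehat\bgamma)$ then solves
\begin{equation}
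\min_{\beta,\bgamma}\|\bgamma\|_1\quad{\rm s.t.}\quad\big\|\Pn U(\beta,\bgamma)\widehat g'\X\big\|_\infty\le\lambda_\gamma,\qquad S(\beta,\bgamma):=\Pn U(\beta,\bgamma)(A-\widehat m)=0.
\label{prog:g}
\end{equation}

\begin{assumption}\label{as:design}
For every unit vector $\bdelta$, the variable $\X\trans\bdelta$ has subgaussian norm at most $C$, and $\E(1-Y)(\X\trans\bdelta)^2\ge c$. The link $g$ is fixed, and $g'$ is positive, bounded and Lipschitz.
\end{assumption}

\begin{assumption}\label{as:sparse}
The limits are $\bar r=\X\trans\bar\bgamma$ and $\bar m=g(\X\trans\bar\balpha)$. The vectors $\bar\balpha$, $\bar\bgamma$ and $\bgamma^*$ have Euclidean norm at most $C$ and at most $s$ nonzero entries, where $1\le s=o(n^{1/2}/\log p)$. They solve the population moment equations
\begin{equation}
\E\{(1-Y)e^{\X\trans\bgamma^*}R\X\}=\bzero,\qquad\E\{U(\beta_0,\bar\bgamma)g'(\X\trans\bar\balpha)\X\}=\bzero.
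\label{calib}
\end{equation}
Either $\bar r=r_0$ and $\bgamma^*=\bar\bgamma$, or $\bar m=m_0$. The initial estimator, which is an input to the method, satisfies $\|\widetilde\bgamma-\bgamma^*\|_1=O_p(s\lambda)$ and $\|\widetilde\bgamma-\bgamma^*\|_2=O_p(s^{1/2}\lambda)$.
\end{assumption}

We say that \emph{overlap} holds if $g'(\X\trans\bar\balpha)\ge c$ almost surely. This is automatic for the identity link. For the logistic link it means that $\bar m$ stays away from $0$ and $1$.

\begin{theorem}\label{thm:hd}
Let Assumptions \ref{as:reg}--\ref{as:sparse} hold, and let $\lambda_\alpha/\lambda$ and $\lambda_\gamma/\lambda$ be sufficiently large constants. Let $\eta\in(0,1]$ be a sufficiently small constant if overlap holds, and $\eta=n^{-1/4}$ otherwise. With probability tending to one, (\ref{prog:a}) has a solution, and so does (\ref{prog:g}) with $\beta$ restricted to $|\beta-\beta_0|\le\eta$. Every such solution satisfies (\ref{goal}). In particular, so does any solution of the unrestricted program with $\Prob(|\widehat\beta-\beta_0|\le\eta)\to1$.
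\end{theorem}

\begin{remark}
The radius $\eta$ selects a root. \cite{liu2020} does this implicitly, by supposing that the solutions have limits and identifying the limit of $\widehat\beta$ with $\beta_0$. Some selection is unavoidable. Take independent $Y\sim{\rm Bernoulli}(1/2)$, $\X\sim\mathcal{N}(\bzero,\mathbf{I}_p)$ and $A$, with $\Prob(A=1/3)=3/4$ and $\Prob(A=2/3)=1/4$. Let $g={\rm expit}$ and $\widetilde\bgamma=\bzero$. All the assumptions and overlap hold with $\beta_0=0$ and $\bar\balpha=\bar\bgamma=\bgamma^*=\bzero$. For large tuning constants, with probability tending to one, $\widehat\balpha=\bzero$ and $\bgamma=\bzero$ meets the maximum-norm constraint for all $|\beta|\le3$. But $\E\bar S(\beta)=(z-1)(z-2)/48$ with $z=e^{-\beta/3}$. So (\ref{prog:g}) has one global solution near $\beta=0$ and another near $\beta=-3\log2$.
\end{remark}

We prepare the proof with two lemmas. Put $\eps=s^{1/2}\lambda$. The conditions on $s$ and $p$ give
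\begin{equation}
s\lambda(\log p)^{1/2}=n^{1/2}\eps^2\to0,\qquad n\lambda^4\to0,\qquad n^{1/2}\eps\to\infty.
\label{rates}
\end{equation}
Define the moderate variable $W=\exp\{\kappa(1+|A|+|\X\trans\bgamma^*|+|\X\trans\bar\bgamma|+|\X\trans\bar\balpha|)\}$. We fix $\kappa$ so large that $W$ dominates the finitely many products of $e^{C|A|}$, $e^{\X\trans\bgamma^*}$, $e^{\bar r}$ and $e^{|R|}$ that occur below. This is possible because $g$ grows at most linearly. Let $\omega=(1-Y)1\{W\le C_W\}$ for a large constant $C_W$, and set
\[
N(\bdelta)=\Pn\omega|\X\trans\bdelta|,\qquad Q(\bdelta)=\|\bdelta\|_2+\{\Pn W(\X\trans\bdelta)^2\}^{1/2}.
\]

\begin{lemma}\label{lem:conc}
Let $V$ be moderate. With probability tending to one, $\Pn W\lesssim1$, $\max_i\|\X_i\|_\infty\lesssim(\log p)^{1/2}$, $\|(\Pn-\E)V\X\|_\infty\lesssim\lambda$, and
\begin{equation}
Q(\bdelta)\lesssim\min\{\|\bdelta\|_2,N(\bdelta)\}+\lambda^{1/2}\|\bdelta\|_1\qquad\mbox{for all }\bdelta\in\mathbb{R}^p.
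\label{norms}
\end{equation}
\end{lemma}

\begin{proof}
The first two bounds follow from Chebyshev's inequality and a union bound. Next let $Z$ be one of the subexponential variables $X_j$ or $X_jX_l$, and let $V^\circ=V1\{|V|\le1/\lambda\}$. Outside an event of probability at most $n\lambda^4\E V^4\to0$, we have $V=V^\circ$ at all sample points. Moreover $\E|(V-V^\circ)Z|\le\lambda\E V^2|Z|\lesssim\lambda$, and
\[
\E|V^\circ Z|^k\le\lambda^{2-k}(\E V^4\,\E Z^{2k})^{1/2}\le k!\,C^k\lambda^{2-k}\qquad(k\ge2).
\]
Bernstein's inequality \citep[Theorem 2.10]{blm2013} states that if $\E|\xi|^k\le k!\,\nu\tau^{k-2}/2$ for all integers $k\ge2$, then $|(\Pn-\E)\xi|\le(2\nu x/n)^{1/2}+\tau x/n$ with probability at least $1-2e^{-x}$. Taking $x=3\log p$ gives $\max_Z|(\Pn-\E)VZ|\lesssim\lambda$ with probability tending to one. This proves the third bound. Applied to $W$, it also yields
\[
\Pn W(\X\trans\bdelta)^2\le\E W(\X\trans\bdelta)^2+C\lambda\|\bdelta\|_1^2\lesssim\|\bdelta\|_2^2+\lambda\|\bdelta\|_1^2.
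\]

It remains to show $\|\bdelta\|_2\lesssim N(\bdelta)+\lambda^{1/2}\|\bdelta\|_1$. For a unit vector $\bdelta$ and $u=\X\trans\bdelta$, two uses of Cauchy--Schwarz give
\[
(\E\omega|u|\cdot\E|u|^3)^{1/2}\ge\E\omega u^2\ge c-\{\E u^4\cdot\Prob(W>C_W)\}^{1/2}\ge c/2
\]
once $C_W$ is large. Hence $\|\bdelta\|_2\lesssim\E N(\bdelta)$ for all $\bdelta$. With independent random signs $\zeta_i$, the symmetrization and contraction inequalities \citep[Lemma 6.3 and Theorem 4.12]{lt1991} state that
\[
\E\sup_{\|\bdelta\|_1\le1}|N(\bdelta)-\E N(\bdelta)|\le4\,\E\|\Pn\zeta\omega\X\|_\infty.
\]
The right side is $O(\lambda)$ by subgaussianity. By Markov's inequality, the supremum is at most $\lambda^{1/2}$ with probability tending to one.
\end{proof}

For fixed $\beta$, the maximum-norm constraints in (\ref{prog:a}) and (\ref{prog:g}) have the same form:
\[
\|F(\btheta)\|_\infty\le\lambda_*,\qquad F(\btheta)=\Pn\{qG(\X\trans\btheta)-z\}\X.
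\]
Here $(G,\bar\btheta,\lambda_*)$ is $(g,\bar\balpha,\lambda_\alpha)$ or $(\exp,\bar\bgamma,\lambda_\gamma)$, and the numbers $q_i\ge0$ and $z_i$ may depend on the whole sample. Call $\btheta$ \emph{feasible} if it meets this constraint. The map $F$ is the gradient of a convex function $L$, whose symmetrized Bregman divergence is
\[
B(\bdelta)=\bdelta\trans\{F(\bar\btheta+\bdelta)-F(\bar\btheta)\}\ge0.
\]
The next lemma is deterministic and does not require $\bar\btheta$ to be feasible. Its second part produces a feasible point from a lasso whose penalty is centered at $\bar\btheta$.

\begin{lemma}\label{lem:dantzig}
Suppose that $n$ is large, (\ref{norms}) holds, $q_i\gtrsim\omega_i$ for all $i$, and
\begin{equation}
|\bdelta\trans F(\bar\btheta)|\le\tfrac12\lambda_*\|\bdelta\|_1+\rho\,Q(\bdelta)\qquad\mbox{for all }\bdelta.
\label{noise}
\end{equation}
Here $\eps\le\rho\le\rho_0$, where $\rho_0\in(0,1]$ depends only on the implied constants.
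\begin{enumerate}
\item[(a)] If $\bar\btheta+\bdelta$ is feasible and $\|\bar\btheta+\bdelta\|_1\le\|\bar\btheta\|_1+O(s\lambda)$, then
\begin{equation}
\|\bdelta\|_1\lesssim s^{1/2}\rho,\qquad Q(\bdelta)\lesssim\rho,\qquad B(\bdelta)\lesssim\rho^2.
\label{out}
\end{equation}
\item[(b)] If $\rho\lesssim\eps$ and $\bdelta$ minimizes $L(\bar\btheta+\bdelta)+\lambda_*\|\bdelta\|_1$ over $\|\bdelta\|_1\le1$, then $\|\bdelta\|_1\lesssim s\lambda$ and $\bar\btheta+\bdelta$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $u=\X\trans\bdelta$ and drop the argument of $B$, $N$ and $Q$. Where $\omega=1$, the index $\X\trans\bar\btheta$ is bounded, so $G'\gtrsim1$ within distance one of it. As $G$ is increasing and $x^2/(1+x)$ is convex on $[0,\infty)$, Jensen's inequality gives
\begin{equation}
B\gtrsim\Pn\omega\min(u^2,|u|)\ge\Pn\frac{(\omega|u|)^2}{1+\omega|u|}\ge\frac{N^2}{1+N}.
\label{jensen}
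\end{equation}
We claim that (\ref{out}) holds whenever
\begin{equation}
\|\bdelta\|_1\lesssim s^{1/2}(Q+\eps)\qquad\mbox{and}\qquad B\lesssim\rho(Q+\eps).
\label{cone}
\end{equation}
Indeed, since $s\lambda\to0$, the first bound and (\ref{norms}) give $Q+\eps\lesssim N+\rho$. The second bound and (\ref{jensen}) then give $N^2\lesssim\rho(N+\rho)(1+N)\le\rho N^2+2\rho N+\rho^2$. For small $\rho_0$ this forces $N\lesssim\rho$, and (\ref{out}) follows.

(a) Sparsity of $\bar\btheta$ gives $\|\bdelta\|_1\le2s^{1/2}\|\bdelta\|_2+\|\bar\btheta+\bdelta\|_1-\|\bar\btheta\|_1$. Feasibility and (\ref{noise}) give $B\le\frac32\lambda_*\|\bdelta\|_1+\rho Q$. Together these imply (\ref{cone}).

(b) Along $t\bdelta$, $0\le t\le1$, the objective is smallest at $t=1$, so $\bdelta\trans F(\bar\btheta+\bdelta)+\lambda_*\|\bdelta\|_1\le0$. By (\ref{noise}), $B+\frac12\lambda_*\|\bdelta\|_1\le\rho Q$, which implies (\ref{cone}). Thus $\|\bdelta\|_1\lesssim s\lambda\to0$. The minimizer is therefore interior, and its subgradient condition gives $\|F(\bar\btheta+\bdelta)\|_\infty\le\lambda_*$.
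\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hd}]
The estimator does not depend on $s$. After multiplying $s$ by a factor that diverges slowly enough, we may assume that $\|\widetilde\bgamma-\bgamma^*\|_1\le s\lambda$ and $\|\widetilde\bgamma-\bgamma^*\|_2\le\eps$ with probability tending to one.

Let $w=(1-Y)e^{\bar r}$. Then $\E(wR\X)=\bzero$, by (\ref{calib}) if $\bgamma^*=\bar\bgamma$ and by conditioning on $(Y,\X)$ if $\bar m=m_0$. By Lemma \ref{lem:conc}, with probability tending to one, the sample means of $wR\X$ and of the two vectors in (\ref{calib}) have maximum norm at most $C_0\lambda$. Take $\lambda_\alpha,\lambda_\gamma\ge2C_0\lambda$. We work on the intersection of these events with that of Lemma \ref{lem:conc}, for large $n$.

\medskip\noindent\emph{Step 1: the first program.}
Let $\widetilde u=\X\trans(\widetilde\bgamma-\bgamma^*)$. By (\ref{rates}) and (\ref{norms}), $\max_i|\widetilde u_i|\to0$ and $Q(\widetilde\bgamma-\bgamma^*)\lesssim\eps$. Program (\ref{prog:a}) has $q=(1-Y)e^{\X\trans\widetilde\bgamma}\gtrsim\omega$ and $z=qA$. Since
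\[
\big|(e^{\X\trans\widetilde\bgamma}-e^{\X\trans\bgamma^*})R\big|\lesssim W|\widetilde u|,
\]
Cauchy--Schwarz gives (\ref{noise}) with $\rho=C\eps$. Lemma \ref{lem:dantzig}(b) supplies a feasible point of $\ell_1$ norm at most $\|\bar\balpha\|_1+O(s\lambda)$. The feasible set is closed, so $\widehat\balpha$ exists, and Lemma \ref{lem:dantzig}(a) applies to it. With $v=\X\trans(\widehat\balpha-\bar\balpha)$,
\[
\|\widehat\balpha-\bar\balpha\|_1\lesssim s\lambda,\qquad\Pn Wv^2\lesssim\eps^2,\qquad\max_i|v_i|\to0.
\]

\noindent\emph{Step 2: the second program with $\beta$ frozen.}
Fix $|b|\le\eta$. Now $q=(1-Y)\widehat g'\gtrsim\omega$ and $z=Ye^{-\beta A}\widehat g'$. Since
\[
\big|U(\beta,\bar\bgamma)\widehat g'-U(\beta_0,\bar\bgamma)g'(\X\trans\bar\balpha)\big|\lesssim W(|b|+|v|),
\]
Cauchy--Schwarz gives (\ref{noise}) with $\rho=C(\eps+|b|)$. For $|b|\le\eps$, Lemma \ref{lem:dantzig}(b) supplies a feasible point $\bgamma_\beta$ with $\|\bgamma_\beta\|_1\le\|\bar\bgamma\|_1+C_1s\lambda$. Note that $\eps\le\eta$ by (\ref{rates}).

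Call $(\beta,\bgamma)$ \emph{admissible} if $|b|\le\eta$, it meets the maximum-norm constraint in (\ref{prog:g}), and $\|\bgamma\|_1\le\|\bar\bgamma\|_1+C_1s\lambda$. For small $\eta$, Lemma \ref{lem:dantzig}(a) shows that every admissible pair satisfies (\ref{out}) with $\bdelta=\bgamma-\bar\bgamma$.

\medskip\noindent\emph{Step 3: the score.}
Let $(\beta,\bgamma)$ be admissible, $u=\X\trans\bdelta$ and $U=U(\beta,\bgamma)$. We have the exact identity
\[
\bar S(\beta)-S(\beta,\bgamma)=\Pn U(\widehat m-\bar m)+\Pn wR(e^u-1).
\]
Expand $g$ at the \emph{fitted} index, so that $\widehat m-\bar m=\widehat g'v+O(v^2)$. The linear parts of the two terms satisfy
\[
|\Pn U\widehat g'v|\le\lambda_\gamma\|\widehat\balpha-\bar\balpha\|_1\lesssim\eps^2,\qquad|\Pn wRu|\le C_0\lambda\|\bdelta\|_1\lesssim\eps\rho,
\]
the first by the constraint itself. For the remainders, at each sample point,
\begin{equation}
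|U|v^2+w|R|(e^u-1-u)\lesssim W(u^2+v^2)+wu(e^u-1)\,1\{u>1+|R|\}.
\label{pointwise}
\end{equation}
To see this, use $|U|\le W+we^u$. If $u\le1+|R|$, then $e^u\le e^{1+|R|}$ and $0\le e^u-1-u\le e^{1+|R|}u^2$. Otherwise $(v^2+|R|)e^u\le ue^u\le2u(e^u-1)$.

Under overlap, $\widehat g'\gtrsim1$, so the last term of (\ref{pointwise}) has sample mean $\lesssim\Pn\widehat g'wu(e^u-1)=B(\bdelta)\lesssim\rho^2$. If instead $\eta=n^{-1/4}$, that term vanishes, because $\max_i|u_i|\lesssim(s\log p)^{1/2}n^{-1/4}\to0$. Also $\Pn W(u^2+v^2)\lesssim\rho^2$. Hence
\begin{equation}
|\bar S(\beta)-S(\beta,\bgamma)|\lesssim\eps^2+b^2.
\label{compare}
\end{equation}
By Lemma \ref{lem:slope}, uniformly over admissible pairs,
\begin{equation}
|S(\beta,\bgamma)-\Pn h+Ib|\le C_2(\eps^2+b^2)+o_p(1)|b|.
\label{scalar}
\end{equation}

\noindent\emph{Step 4: solving for $\beta$.}
Because $\exp$ is strictly convex and $\widehat g'>0$, the vector $(\X_i\trans\bgamma_\beta)_{i:Y_i=0}$ is the same for all minimizers in Lemma \ref{lem:dantzig}(b). It is continuous in $\beta$, since the ball is compact and limits of minimizers are minimizers. As $S$ depends on $\bgamma$ only through this vector, $S(\beta,\bgamma_\beta)$ is continuous on $|b|\le\eps$. By (\ref{scalar}) and $\Pn h=o_p(\eps)$, it has opposite signs at $b=\pm\eps$ with probability tending to one. So some admissible pair has $S=0$. By compactness the restricted program (\ref{prog:g}) has a solution, and by minimality every solution is admissible.

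Finally apply (\ref{scalar}) at a solution, where $S=0$. Take $\eta$ so small that $C_2\eta\le|I|/2$. Then
\[
\{|I|/2-o_p(1)\}|\widehat\beta-\beta_0|\le|\Pn h|+C_2\eps^2=O_p(n^{-1/2}).
\]
The right side of (\ref{scalar}) is therefore $o_p(n^{-1/2})$, which is (\ref{goal}).
\end{proof}

\subsection{General machine learning nuisance models}\label{sec:ml}

Now $\bar r=r_0$ and $\bar m=m_0$, and Assumptions \ref{as:design} and \ref{as:sparse} are dropped. Partition the sample into a fixed number $K\ge2$ of equal folds $\Isc_k$. Let $\widehat r\mk$ and $\widehat m\mk$ be trained on the complement $\Isc_{\text{-}k}$ of $\Isc_k$. The estimator is a root of
\[
\widehat S(\beta)=\frac1n\sum_{k=1}^K\sum_{i\in\Isc_k}U_i(\beta,\widehat r\mk)\{A_i-\widehat m\mk(\X_i)\}
\]
in a fixed compact interval $\mathcal{B}\supseteq[\beta_0-c,\beta_0+c]$, which may be arbitrarily long.

The full model refitting of \cite{liu2020} builds $\widehat r\mk$ from a regression algorithm. Put
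\[
a_0=\E(A\mid\X),\qquad\ell_0=\beta_0A+r_0,\qquad t_0=\E(\ell_0\mid\X)=\beta_0a_0+r_0.
\]
Split $\Isc_{\text{-}k}$ again into $K$ equal parts. Leaving out part $j$, estimate $a_0$ by $\widehat a_j$, and estimate $\ell_0$ by the logit $\widehat\ell_j$ of a regression of $Y$ on $(A,\X)$. For $i$ in part $j$, set $\widehat Z_i=\widehat\ell_j(A_i,\X_i)$ and $\widehat D_i=A_i-\widehat a_j(\X_i)$. Regress $\widehat Z_i$ on $\X_i$ to get an estimator $\widehat t$ of $t_0$, and let
\[
\breve\beta=\frac{\sum_{i\in\Isc_{\text{-}k}}\widehat Z_i\widehat D_i}{\sum_{i\in\Isc_{\text{-}k}}\widehat D_i^2},\qquad\widehat a=\frac1K\sum_{j=1}^K\widehat a_j,\qquad\widehat r\mk=\widehat t-\breve\beta\,\widehat a.
\]
Write $\|\cdot\|$ for the $L_2(\Prob)$ norm with the training data held fixed.

\begin{theorem}\label{thm:ml}
Let Assumption \ref{as:reg} hold, with $|a_0|\le C$ and $\E(e^{-\beta_0A}\mid\X)\le C$.
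\begin{enumerate}
\item[(a)] Suppose that, for each $k$, $\widehat r\mk$ and $\widehat m\mk$ are uniformly consistent and
\[
\|\widehat r\mk-r_0\|\,\|\widehat m\mk-m_0\|=o_p(n^{-1/2}).
\]
Then $\widehat S$ has a root in $\mathcal{B}$ with probability tending to one, and every such root satisfies (\ref{goal}).
\item[(b)] Full model refitting meets these conditions if all the fits $\widehat m\mk$, $\widehat a_j$, $\widehat\ell_j$ and $\widehat t$ are uniformly consistent with $L_2(\Prob)$ errors $o_p(n^{-1/4})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Condition on $\Isc_{\text{-}k}$ and consider $d=U(\beta_0,\widehat r\mk)(A-\widehat m\mk)-h$. By uniform consistency, $|d|$ is at most $o_p(1)$ times a moderate variable. By Chebyshev's inequality, its average over $\Isc_k$ is within $o_p(n^{-1/2})$ of its conditional mean. Since $\E(w_0\mid\X)=\E(Ye^{-\beta_0A}\mid\X)\le C$, identity (\ref{dr}) shows that this mean is $O_p(\|\widehat r\mk-r_0\|\,\|\widehat m\mk-m_0\|)$. Thus $\widehat S(\beta_0)=\Pn h+o_p(n^{-1/2})$.

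By (\ref{slope}) and the uniform consistency of $\widehat m\mk$, the secant slopes of $\widehat S$ and $\bar S$ from $\beta_0$ differ by $o_p(1)$. Lemma \ref{lem:slope} now gives, uniformly on $\mathcal{B}$,
\[
\widehat S(\beta)=\Pn h+o_p(n^{-1/2})-b\{J(\beta)+o_p(1)\},\qquad J(\beta)\gtrsim1.
\]
So $\widehat S$ changes sign on $\mathcal{B}$ with probability tending to one, and every root has $b=O_p(n^{-1/2})$. Then $J(\widehat\beta)=I+o_p(1)$, and (\ref{goal}) follows.

(b) Let $D=A-a_0$. Then $\ell_0=\beta_0D+t_0$, so $\E(\ell_0D)=\beta_0\E D^2$. Also $\E D^2\gtrsim1$, by Cauchy--Schwarz applied to $I=\E(w_0RD)$. By Markov's inequality conditionally on each training set, the root mean squares of $\widehat Z_i-\ell_0(A_i,\X_i)$ and $\widehat D_i-D_i$ over $\Isc_{\text{-}k}$ are $o_p(n^{-1/4})$. Cauchy--Schwarz and Chebyshev's inequality then give
\[
\breve\beta=\frac{\E(\ell_0D)+o_p(n^{-1/4})}{\E D^2+o_p(n^{-1/4})}=\beta_0+o_p(n^{-1/4}).
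\]
Hence $\widehat r\mk-r_0=(\widehat t-t_0)-\breve\beta(\widehat a-a_0)-(\breve\beta-\beta_0)a_0$ is $o_p(1)$ uniformly and $o_p(n^{-1/4})$ in $L_2(\Prob)$.
\end{proof}

\begin{remark}
The error of $\widehat t$ may equally be measured from the conditional mean of its pseudo-responses, $K^{-1}\sum_j\int\widehat\ell_j(a,\X)\,\Prob(da\mid\X)$. By Jensen's inequality, that function is at least as close to $t_0$, in both norms, as the worst $\widehat\ell_j$ is to $\ell_0$.

\cite{liu2020} also mentions a refit based on a ratio of two regressions. The identity needed there is $e^{r_0}=\E(Ye^{-\beta_0A}\mid\X)/\E(1-Y\mid\X)$, and the formula in that note omits a factor $\Prob(Y=1\mid\X)$. Part (a) covers any refit that attains the stated rates.
\end{remark}

\subsection{Efficiency weights}\label{sec:eff}

To reduce the variance, the score can be multiplied by an estimate $\widehat\psi$ of a bounded positive function $\bar\psi(\X)$. Insert $\bar\psi$ into $h$, $\bar S$, $I$, $J$ and (\ref{calib}), and read the assumptions accordingly. Since (\ref{dr}) holds conditionally on $\X$, Lemma \ref{lem:slope} is unaffected. So is the proof of Theorem \ref{thm:ml}, for any cross-fitted and uniformly consistent $\widehat\psi$.

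In the sparse setting we treat the weight used by \cite{lzz2021}. Let $\psi(t)={\rm expit}(-t)$ and $\bar\psi=\psi(\X\trans\bgamma^*)$, and multiply all summands in (\ref{prog:a}) and (\ref{prog:g}) by $\widehat\psi=\psi(\X\trans\widetilde\bgamma)$. We have $\omega\lesssim\widehat\psi\le1$ and $|\widehat\psi-\bar\psi|\le|\widetilde u|$. Replacing $\bar\psi$ by $\widehat\psi$ in any of the three sample means bounded by $C_0\lambda$ therefore changes its inner product with $\bdelta$ by $O\{\eps Q(\bdelta)\}$. Steps 1--3 allow for such a term. With (\ref{pointwise}) multiplied by $\widehat\psi$, they give (\ref{compare}) with $\Pn\widehat\psi U(\beta,\bar\bgamma)R$ in place of $\bar S(\beta)$. These two quantities differ by
\[
\Pn\{\psi'(\X\trans\bgamma^*)U(\beta_0,\bar\bgamma)R\,\widetilde u\}+O(\eps^2+\eps|b|).
\]
By (\ref{dr}) and Lemma \ref{lem:conc}, the first term is $O(\lambda\cdot s\lambda)=O(\eps^2)$ with probability tending to one. So (\ref{compare}) and Theorem \ref{thm:hd} hold for the weighted estimator too.

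\section{Conclusion}

We have proved the model and rate double robustness results of \cite{liu2020} by reducing each to a scalar relation of the form $S\approx\Pn h-I(\beta-\beta_0)$. In the sparse setting, this relation holds for every pair with $\beta$ near $\beta_0$ that meets the maximum-norm constraint and has nearly the $\ell_1$ norm of $\bar\bgamma$. That is why the nonconvex joint program needs no analysis of its own: existence, the rate and the limit law all follow from (\ref{scalar}). In the machine learning setting the slope is positive on the whole search interval, so no separate consistency argument is needed.

\end{document}
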